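\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Fq}{\mathbb{F}_q}

\title{How Many Components Does It Take\\ to Learn an Approval Election?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We consider maximum likelihood estimation for mixtures of independent
  approval models (IAMs), with no assumptions on the input election. For all
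  fixed $\eps>0$ and $\theta>1+1/\eps$, we give a randomized
  near-linear-time algorithm whose negative log-likelihood is within a factor
  of $1+\eps$ of that of the best $K$-component mixture. It uses $K^\theta$
  components, times a factor polylogarithmic in the size of the election.
  Assuming that planted dense subhypergraphs are hard to detect, the exponent
  $1+1/\eps$ is the best possible in polynomial time for every $\eps\ge1$.
  Assuming hardness of noisy planted constraint satisfaction, the exponent
  must be at least $1/(2\eps)$ for every $\eps>0$.
\end{abstract}

\section{Introduction}

This paper asks how well an efficient algorithm can describe an arbitrary
approval election by a mixture of simple statistical cultures. In the
independent approval model (IAM), a vote arises from tossing one biased coin per
candidate. Faliszewski et al.~\cite{source} showed how to find the most likely
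single IAM for a given election, and observed that real-life elections usually
call for mixtures of several IAMs. They fit such mixtures using
expectation-maximization (EM) and Bayesian sampling, with no bound on the
distance from the optimum. So, when the fit is poor, one cannot tell whether to
blame the models or the algorithms.

We give an algorithm that does come with such a bound. Let the \emph{loss} of a
model be its negative log-likelihood on the input election. We compete with the
best mixture of $K$ IAMs, where $K$ is a part of the input, and we may use more
than $K$ components to do so. The question is how many more are needed. For
elections with $n$ voters and $m$ candidates, we prove the following.

\begin{enumerate}
\item For all fixed $\eps>0$ and $\theta>1+1/\eps$, a randomized algorithm
  finds a mixture of $K^\theta\log^{O(1)}(nm)$ IAMs whose loss is at most
  $1+\eps$ times that of the best $K$-component mixture
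  (Theorem~\ref{thm:main}). It performs $O(nm\log n\log m)$ arithmetic
  operations, whatever the value of $K$.
\item Under the planted dense subhypergraph hypothesis, no polynomial-time
  algorithm achieves this with an exponent $\theta<\min\{2,1+1/\eps\}$
  (Theorem~\ref{thm:pds}). Thus, under this hypothesis, the optimal exponent for
  each $\eps\ge1$ is exactly $1+1/\eps$. For example, it is $2$ for ratio $2$,
  and $3/2$ for ratio $3$.
\item Under a hypothesis on noisy planted constraint satisfaction, no
  polynomial-time algorithm achieves this with $\theta<1/(2\eps)$
  (Theorem~\ref{thm:csp}). For $\eps<1$ we do not determine the exponent
  exactly; as $\eps\to0$, our bounds differ by a factor that tends to $2$.
\end{enumerate}

The algorithm is simple. It picks a random set of candidates, groups the voters
by their opinions on these candidates, and fits one IAM to each large group. Its
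analysis works voter by voter, so it also yields a form of proportional
representation. With $O(K^\theta\log n\log m)$ IAMs we can ensure that there is
no IAM under which $n/K$ voters would each lower their loss by a factor of more
than $1+\eps$ (Theorem~\ref{thm:rep}).

\paragraph{Related Work}
IAM mixtures are also known as mixtures of binary product distributions. If the
data really comes from such a mixture, then the distribution can be learned in
time exponential in a polynomial of $K$~\cite{fos,cm}. For arbitrary data, the
closest problem is clustering under the Kullback--Leibler divergence. It has an
$O(\log n)$-approximation~\cite{cmg}, as well as approximation schemes that
take time exponential in $K$ and need probabilities bounded away from
zero~\cite{abs}. Cicalese and Laber~\cite{cl1,cl2} give an
$O(\log^2K)$-approximation and APX-hardness for the related entropy impurity
objective. These clustering results use exactly $K$ clusters. For Euclidean
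$k$-means, $O_\eps(K)$ clusters suffice for ratio $1+\eps$~\cite{mmsw}. Under
our hypotheses, likelihood behaves differently.

Conditioning on random coordinates is the idea behind the pinning
lemma~\cite{mon,rt}, which bounds an additive error on average. Sharan et
al.~\cite{sklv} use a similar argument for sequence prediction, and prove a
lower bound from constraint satisfaction problems built on codes;
Theorem~\ref{thm:csp} adapts that approach. Our main new tool is a stopping-time
argument (Lemma~\ref{lem:voter}). It gives a multiplicative bound for an
individual voter, and it controls the number of groups rather than their
entropy. Our notion of representation follows proportionally fair
clustering~\cite{cflm}, and our use of quantiles resembles that of Jiang et
al.~\cite{jmw}. The halving step in Section~\ref{sec:mix} is borrowed from Mettu
and Plaxton~\cite{mp}.

\section{Preliminaries}

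We write $[t]=\{1,\ldots,t\}$, $y_+=\max\{y,0\}$, and
$H_m=1+\frac12+\cdots+\frac1m$. Hidden constants may depend on fixed parameters,
such as $\eps$ and $\theta$, but never on $K$ or on the election. Logarithms in
asymptotic bounds are taken to be at least $2$.

\paragraph{Elections}
An election $E=(C,V)$ has a set $C$ of $m$ candidates and a collection $V$ of
$n$ voters. Voter $v$ casts a vote $x_v\subseteq C$. By $P(x)$ we denote the
fraction of voters who cast vote $x$.

\paragraph{Probabilistic Models of Elections}
An IAM is given by a vector $p\in[0,1]^C$, and generates vote $x$ with
probability
\[
  \textstyle p(x)=\prod_{c\in x}p_c\prod_{c\notin x}(1-p_c).
\]
For a nonempty group $G$ of voters, $p^G$ is the IAM where $p^G_c$ is the
fraction of $G$ that approves $c$. This is the most likely IAM for
$G$~\cite{source}. A distribution concentrated on one vote is also an IAM.

\paragraph{Mixture Models and Their Loss}
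A $K$-mixture is a convex combination of at most $K$ IAMs, its components. For a
distribution $D$ over votes, we let
\[
  \textstyle \loss(x,D)=-\ln D(x)\qquad\text{and}\qquad
  \loss(E,D)=\sum_{v\in V}\loss(x_v,D).
\]
The smallest loss of a $K$-mixture on $E$ is $\OPT_K(E)$. We use two basic
facts. First, $\OPT_K(E)\ge\loss(E,P)$, by Gibbs' inequality. Second, for each
mixture $D$ and each vote $x$, some component $p$ of $D$ has
$\loss(x,p)\le\loss(x,D)$.

\section{Learning Algorithms}

In this section we prove the following result.

\begin{theorem}\label{thm:main}
  Fix $\eps>0$ and $\theta>1+1/\eps$. There is a randomized algorithm that,
  given an election $E$ and a positive integer $K$, performs
  $O(nm\log n\log m)$ arithmetic operations and outputs a mixture $D$ of at most
  $K^\theta\log^{O(1)}(nm)$ IAMs. With probability at least $2/3$, we have
  $\loss(E,D)\le(1+\eps)\OPT_K(E)$.
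\end{theorem}

We first describe the basic step of the algorithm. Then we show that this step
competes with every single IAM, and finally we pass to mixtures.

\subsection{Random Splits}

Fix $\eps$ and $\theta$ as in the theorem. For a parameter $\Delta\ge1$, let
\[
  A=(\theta-1)\Delta\qquad\text{and}\qquad B=A+\Delta+1=\theta\Delta+1 .
\]
One should think of $\Delta$ as being close to $\ln K$. A group of voters is
\emph{large} if it has at least $e^{-B}n$ members. A voter $v$ is \emph{common}
if $P(x_v)\ge e^{-B}$, and then we also call $x_v$ common.

Consider an order $c_1,\ldots,c_m$ of the candidates. For $0\le k\le m$, let
$G_k(v)$ be the group of voters who agree with $v$ on $c_1,\ldots,c_k$, and let
\[
  S_k(v)=\ln\frac{n}{|G_k(v)|},\qquad
  F_k(v)=S_k(v)+\loss\bigl(x_v,p^{G_k(v)}\bigr).
\]

\begin{definition}
  A \emph{random split} consists of a uniformly random order of the candidates
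  and an independent depth $k\in\{0,\ldots,m-1\}$, drawn with probability
  $1/((k+1)H_m)$. The \emph{score} of voter $v$ is $F_k(v)$ if $G_k(v)$ is
  large, and $\infty$ otherwise. The \emph{measure} of the split is
  $\sum_G\frac{|G|}{n}p^G$, where $G$ ranges over the large groups at depth $k$.
\end{definition}

The measure of a split has at most $e^B$ components and total mass at most $1$.
If $v$ has score $y$, then the measure gives $x_v$ mass at least $e^{-y}$.

\subsection{Competing with a Single IAM}

Fix an IAM $p$. Given an order, let $T_k(v)$ be the negative logarithm of the
probability that a vote drawn from $p$ agrees with $x_v$ on $c_1,\ldots,c_k$. We
define
\[
  X(v)=\max_{0\le k\le m}\bigl(S_k(v)-T_k(v)\bigr).
\]
The next lemma is the standard maximal inequality for likelihood ratios. It says
that few voters ever land in a group that is much smaller than $p$ predicts.

\begin{lemma}\label{lem:ville}
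  For every order and every $s\ge0$, at most $e^{-s}n$ voters have $X(v)>s$.
  Consequently, $\sum_{v\in V}(X(v)-\Delta)_+\le e^{-\Delta}n$.
\end{lemma}
\begin{proof}
  For each voter with $X(v)>s$, take the first $k$ with $S_k(v)-T_k(v)>s$, and
  record the voter's opinions on $c_1,\ldots,c_k$. No recorded string is a
  proper prefix of another, so the probabilities of the distinct strings under
  $p$ sum to at most $1$. A string of probability $e^{-T_k(v)}$ is recorded by
  $ne^{-S_k(v)}<ne^{-s}e^{-T_k(v)}$ voters. This gives the first claim.
  Integrating it over $s\ge\Delta$ gives the second.
\end{proof}

The following lemma is the core of the analysis. Intuitively, our groups shrink
at a rate given by our own loss, whereas $T_k$ grows at a rate given by the loss
of $p$. While $T_k$ grows from $0$ to $A$, we can fall behind by only $\Delta$,
and the groups stay large. Hence, at some point the ratio of the two losses must
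be at most about $1+\Delta/A$, which is below $1+\eps$.

\begin{lemma}\label{lem:voter}
  There are constants $\xi,\pi\in(0,1)$ and $m_0$, depending only on $\eps$ and
  $\theta$, such that the following holds for $m\ge m_0$. If voter $v$ is not
  common and $\Ex(X(v)-\Delta)_+\le\xi$ over a uniformly random order, then a
  random split gives $v$ score at most $(1+\eps)\loss(x_v,p)$ with probability
  at least $\pi/H_m$.
\end{lemma}
\begin{proof}
  Since $\theta-1>1/\eps$, we can choose $\eta\in(0,1/2)$ such that
  \[
    \eps_1=\frac{1+\eta}{(1-\eta)(\theta-1)}<\eps .
  \]
  We set
  \[
    W=\eta^{-1/\eta},\quad M=\frac{2W^3}{\eta},\quad
    \pi_0=\frac{\eps-\eps_1}{2(1+\eps)},\quad \xi=\pi=\frac{\pi_0}{M},
  \]
  and we take $m_0>W$. Note that $2W\xi\le\eta$. We omit $v$ from the notation
  and write $L=\loss(x_v,p)=T_m$; we may assume that $L<\infty$. The value
  $S_m-L$ does not depend on the order and is at most $X$, so
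  $S_m-L\le\Delta+\xi$. As $v$ is not common, we have $S_m>B$. Hence $L>A$.

  \medskip\noindent\emph{Two identities.}
  Condition on $c_1,\ldots,c_k$. The increment $S_{k+1}-S_k$ is the negative
  logarithm of the fraction of $G_k$ that agrees with $v$ on $c_{k+1}$. All of
  $G_k$ agrees with $v$ on the first $k$ candidates, so the $m-k$ possible
  increments sum to $\loss(x_v,p^{G_k})=F_k-S_k$. Likewise, the $m-k$ possible
  increments of $T$ sum to $L-T_k$. Let $w_k=m/(m-k)$. For $k\le m-2$ we have
  $w_{k+1}/(m-k)=w_{k+1}-w_k$, and so
  \begin{align*}
    \Ex[w_{k+1}S_{k+1}-w_kS_k\mid c_1,\ldots,c_k]&=(w_{k+1}-w_k)F_k,\\
    \Ex[w_{k+1}T_{k+1}-w_kT_k\mid c_1,\ldots,c_k]&=(w_{k+1}-w_k)L .
  \end{align*}
  Let $\sigma$ be the first $k$ with $T_k>A$. For a horizon
  $t\in\{0,\ldots,m-1\}$, let $\rho=\min\{\sigma,t\}$ and
  \[
    \textstyle \varphi_t=\Ex[w_\rho]=1+\sum_{k<t}\prob(\sigma>k)(w_{k+1}-w_k).
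  \]
  The event $\sigma>k$ depends only on $c_1,\ldots,c_k$, and $S_0=T_0=0$. Thus,
  summing over $k<\rho$ gives
  \begin{equation}\label{eq:stop}
    \Ex[w_\rho S_\rho]=\Ex\Bigl[\sum_{k<\rho}(w_{k+1}-w_k)F_k\Bigr],
    \qquad \Ex[w_\rho T_\rho]=L(\varphi_t-1).
  \end{equation}

  \noindent\emph{Choosing the horizon.}
  Call $t$ \emph{early} if $L(\varphi_t-1)<(1-\eta)A\varphi_t$. In particular,
  $0$ is early. Let $t$ be early. As $A<L$, we have $\varphi_t<1/\eta$. Further,
  $T_\rho>A$ whenever $\sigma\le t$, so~\eqref{eq:stop} gives
  \[
    A\bigl(\varphi_t-w_t\prob(\sigma>t)\bigr)\le\Ex[w_\rho T_\rho]
    <(1-\eta)A\varphi_t .
  \]
  That is,
  \begin{equation}\label{eq:survive}
    w_t\,\prob(\sigma>t)>\eta\varphi_t .
  \end{equation}
  If $t\le m-2$, then by~\eqref{eq:survive} and Bernoulli's inequality,
  \[
    \varphi_{t+1}\ge\varphi_t\Bigl(1+\eta\Bigl(\frac{w_{t+1}}{w_t}-1\Bigr)\Bigr)
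    \ge\varphi_t\Bigl(\frac{w_{t+1}}{w_t}\Bigr)^{\eta}.
  \]
  So, if $0,\ldots,t$ are all early, then $w_t^\eta\le\varphi_t<1/\eta$, i.e.,
  $w_t<W$. Since $w_{m-1}=m>W$, some horizon is not early. From now on, $t\ge1$
  is the first such horizon. For each $k<t$ we have $w_k<W$ and
  $w_{k+1}\le2w_k<2W$, and~\eqref{eq:survive} gives $\prob(\sigma>k)\ge\eta/W$.

  \medskip\noindent\emph{A distribution over splits.}
  Let $\mu$ be the probability distribution over pairs of an order and a depth
  that gives each pair with $k<\rho$ probability
  \[
    \frac1{m!}\cdot\frac{w_{k+1}-w_k}{\varphi_t-1}.
  \]
  For $k<t$, the value $w_{k+1}-w_k=w_kw_{k+1}/m$ lies between $1/m$ and
  $2W^2/m$. Hence $\varphi_t-1\ge t\eta/(Wm)$, and each pair has probability at
  most $M/(t\cdot m!)$. As only depths $k<t$ occur, this has two consequences:
  \begin{enumerate}
  \item[(a)] an event that depends only on the order is at most $M$ times more
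    likely under $\mu$ than under the uniform distribution;
  \item[(b)] every event is at most $MH_m$ times more likely under $\mu$ than
    under a random split.
  \end{enumerate}
  Using~\eqref{eq:stop}, then $2W\xi\le\eta\le\eta\Delta\varphi_t$, and then the
  fact that $t$ is not early, we obtain
  \[
    \Ex_\mu[F_k]-L=\frac{\Ex[w_\rho(S_\rho-T_\rho)]}{\varphi_t-1}
    \le\frac{\Delta\varphi_t+2W\xi}{\varphi_t-1}
    \le\frac{(1+\eta)\Delta\varphi_t}{\varphi_t-1}
    \le\frac{(1+\eta)\Delta L}{(1-\eta)A}=\eps_1L .
  \]
  As $F_k\ge0$, Markov's inequality gives $\mu(F_k\le(1+\eps)L)\ge2\pi_0$. On
  the support of $\mu$ we have $T_k\le A$, so $G_k$ is large unless
  $X>\Delta+1$. The latter event has probability at most $\xi$ under a uniform
  order and, by (a), at most $M\xi=\pi_0$ under $\mu$. Thus, the score is at
  most $(1+\eps)L$ with probability at least $\pi_0$ under $\mu$. The lemma
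  follows from (b).
\end{proof}

We may always assume that $m\ge m_0$, by adding candidates whom nobody approves
and giving them probability $0$ in every IAM. Next we repeat the split, and get
a guarantee that holds against all IAMs at once.

\begin{proposition}\label{prop:splits}
  Draw $R$ independent random splits. With probability at least
  $1-ne^{-R\pi/H_m}$, the following holds for every IAM $p$: All but at most
  $e^{-\Delta}n/\xi$ voters $v$ are common or have score at most
  $(1+\eps)\loss(x_v,p)$ in one of the splits.
\end{proposition}
\begin{proof}
  For each voter $v$, let $y_v\in[0,\infty]$ be the least value such that a
  random split gives $v$ score at most $y_v$ with probability at least
  $\pi/H_m$. With the stated probability, every voter $v$ has score at most
  $y_v$ in one of the $R$ splits. This event does not refer to any IAM. Now take
  an arbitrary $p$. By Lemma~\ref{lem:ville}, at most $e^{-\Delta}n/\xi$ voters
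  have $\Ex(X(v)-\Delta)_+>\xi$. By Lemma~\ref{lem:voter}, each other voter is
  common or has $y_v\le(1+\eps)\loss(x_v,p)$.
\end{proof}

From now on we use $R=\lceil3H_m\ln(2n)/\pi\rceil$, so the failure probability
is at most $1/(8n^2)$.

\begin{theorem}\label{thm:rep}
  Fix $\eps>0$ and $\theta>1+1/\eps$. Given an election and a positive integer
  $K$, a randomized polynomial-time algorithm outputs a list $\mathcal{L}$ of
  $O(K^\theta\log n\log m)$ IAMs such that, with probability at least $2/3$, for
  every IAM $p$ fewer than $n/K$ voters satisfy
  \[
    (1+\eps)\loss(x_v,p)<\min_{p'\in\mathcal{L}}\loss(x_v,p').
  \]
\end{theorem}
\begin{proof}
  Apply Proposition~\ref{prop:splits} with $\Delta=\ln(3K/\xi)$. List the IAMs
  of the large groups of all the splits and, for each common vote, the IAM
  concentrated on it. This gives at most $(R+1)e^B$ IAMs. A common voter has
  loss $0$ under one of them, and every voter has loss at most his or her best
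  score.
\end{proof}

\subsection{Competing with a Mixture}\label{sec:mix}

Proposition~\ref{prop:splits} leaves out a few voters, whose losses could be
huge. We deal with them by repeatedly running the splits on the worse half of
the voters.

\begin{proposition}\label{prop:additive}
  For each fixed $\zeta\in(0,1/2)$, Theorem~\ref{thm:main} holds with the weaker
  guarantee $\loss(E,D)\le(1+\eps)\OPT_K(E)+5\zeta n$.
\end{proposition}
\begin{proof}
  Choose $\eps'<\eps$ with $\theta>1+1/\eps'$, and $\delta\in(0,1/8]$ with
  $(1+\eps')(1+10\delta)\le1+\eps$. Take $\xi$, $\pi$, and $R$ for the pair
  $(\eps',\theta)$, and let $J=\lfloor\log_2n\rfloor+1$. We set
  \[
    \Delta=\max\Bigl\{\ln\frac{K}{\delta\xi},\
    \frac1\delta\ln\frac{J(R+1)}{\zeta},\ \Delta_0\Bigr\},
  \]
  where $\Delta_0\ge1/\delta$ is a constant large enough to ensure that
  $Be^{-\eps'B/(1+\eps')}\le\zeta$.

  \medskip\noindent\emph{The algorithm.}
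  Let $V_0$ consist of the voters who are not common in $E$. In round
  $i=0,1,\ldots$ we work with the election $E_i=(C,V_i)$, which has $n_i$
  voters. Large groups, common voters, and scores in this round refer to $E_i$,
  but $B$ and $R$ do not change. We draw $R$ fresh random splits of $E_i$. We
  also add one split of depth $m$, in which each common voter of $E_i$ has score
  at most $B$. Let $b_i(v)$ be the best score of $v$ in these $R+1$ splits. If
  $n_i\le e^B$, then all the voters are common; we remove them and stop.
  Otherwise, we obtain $V_{i+1}$ by removing the $\lceil n_i/2\rceil$ voters
  with the smallest values of $b_i$. There are at most $J$ rounds.

  To form $D$, we give mass $(1-\zeta)P(x)$ to each vote $x$ that is common in
  $E$, and we add the measures of all the splits, each multiplied by
  $\zeta/(J(R+1))$. The total mass is at most $1$, and we scale it up to $1$.
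  There are at most $(J(R+1)+1)e^B\le K^\theta\log^{O(1)}(nm)$ components. A
  split of $E_i$ takes $O(n_im)$ operations, so the total is $O(nmR)$. A voter
  removed in round $i$ has loss at most $b_i(v)+\delta B$ under $D$.

  \medskip\noindent\emph{Voters in $V_0$.}
  Let $D^*$ be an optimal $K$-mixture, and let
  \[
    \textstyle L_v=\loss(x_v,D^*),\qquad \tau_v=\max\{B,(1+\eps')L_v\},\qquad
    \tau=\sum_{v\in V_0}\tau_v .
  \]
  With probability at least $2/3$, the conclusion of
  Proposition~\ref{prop:splits} holds in every round. We apply it to each
  component of $D^*$. It follows that all but at most $\delta n_i$ voters in
  $V_i$ have $b_i(v)\le\tau_v$. In the last round there are no exceptions.

  For each earlier round, let $M_i$ be the largest value of $b_i$ among the
  removed voters. At least $\lfloor n_i/2\rfloor-\delta n_i\ge n_i/4$ of the
  remaining voters have $\tau_v\ge b_i(v)\ge M_i$. Since $n_{i+1}\le n_i/2$, by
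  looking at the first round with $M_i>y$ we get, for each $y\ge0$,
  \[
    \textstyle\sum_{i:\,M_i>y}n_i\le8\,|\{v\in V_0:\tau_v>y\}| .
  \]
  Integrating over $y$ gives $\sum_in_iM_i\le8\tau$. Hence, the total loss of
  the voters in $V_0$ is at most
  \[
    \textstyle\tau+\delta\sum_in_iM_i+\delta Bn_0\le(1+9\delta)\tau .
  \]
  To bound $\tau$, note that at most $e^{B/(1+\eps')}$ distinct votes have loss
  below $B/(1+\eps')$ under $D^*$. Each of them is cast by fewer than $e^{-B}n$
  voters of $V_0$. By the choice of $\Delta_0$, we get
  $\tau\le(1+\eps')\sum_{v\in V_0}L_v+\zeta n$.

  \medskip\noindent\emph{The other voters.}
  Each $v\notin V_0$ has loss at most $-\ln P(x_v)+2\zeta$. As $\ln y\le y-1$,
  we have
  \[
    \sum_{v\notin V_0}\bigl(-\ln P(x_v)-L_v\bigr)
    \le\sum_{v\notin V_0}\Bigl(\frac{D^*(x_v)}{P(x_v)}-1\Bigr)
    \le n-(n-n_0)=n_0\le\delta\tau .
  \]
  Altogether,
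  $\loss(E,D)\le\sum_{v\notin V_0}L_v+2\zeta n+(1+10\delta)\tau
  \le(1+\eps)\OPT_K(E)+5\zeta n$.
\end{proof}

The additive term matters only if nearly all the voters cast the same vote. It
remains to handle this case.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Choose $\eps'<\eps$ with $\theta>1+1/\eps'$. Choose $\omega_0\in(0,1/2)$ with
  $(2+\eps')/\ln(1/\omega_0)\le\eps-\eps'$, and $\zeta>0$ with
  $5\zeta\le\min\{1,(\eps-\eps')\omega_0\}$. We use
  Proposition~\ref{prop:additive} with $\eps'$ and $\zeta$. Let $x_0$ be a most
  frequent vote, and write $P(x_0)=1-\omega$. The case $\omega=0$ is trivial. If
  $\omega\ge\omega_0$, then $\OPT_K(E)\ge\loss(E,P)\ge\omega_0n$, and the
  proposition suffices.

  Let $0<\omega<\omega_0$. By exchanging approval and disapproval for some
  candidates, we assume that $x_0=\emptyset$. We claim that for each IAM $p$
  with $s=1-p(\emptyset)>0$ there is an IAM $\tilde p$ with
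  $\tilde p(x)\ge p(x)/(es)$ for all $x\ne\emptyset$. If $s\ge1/2$, take
  $\tilde p=p$. Otherwise, let $\nu_c=p_c/(1-p_c)$ and $\Lambda=\sum_c\nu_c$. We
  have $1+\Lambda\le\prod_c(1+\nu_c)=1/(1-s)$, so $\Lambda\le s/(1-s)\le1$. The
  IAM with odds $\nu_c/\Lambda$ satisfies, for $x\neq\emptyset$,
  \[
    \tilde p(x)\ge\frac1e\prod_{c\in x}\frac{\nu_c}{\Lambda}
    \ge\frac{1-s}{es}\prod_{c\in x}\nu_c=\frac{p(x)}{es}.
  \]

  Let $E'$ consist of the $\omega n$ nonempty votes, and let
  $h=-\omega\ln\omega-(1-\omega)\ln(1-\omega)$. The loss of an optimal mixture
  $D^*$ is the sum of its loss on predicting which votes are empty, which is at
  least $nh$, and its loss on $E'$ conditioned on nonempty votes. By the claim,
  this conditional distribution is pointwise at most $e$ times some $K$-mixture.
  Hence
  \[
    \OPT_K(E)\ge nh+\OPT_K(E')-\omega n
    \quad\text{and}\quad
    \OPT_K(E)\ge nh\ge\omega n\ln(1/\omega_0).
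  \]
  We apply Proposition~\ref{prop:additive} to $E'$, give the resulting mixture
  weight $\omega$, and give the empty vote weight $1-\omega$. The loss is at most
  \[
    nh+(1+\eps')\OPT_K(E')+\omega n
    \le(1+\eps')\OPT_K(E)+(2+\eps')\omega n\le(1+\eps)\OPT_K(E).\qedhere
  \]
\end{proof}

\begin{remark}
  EM never decreases the likelihood. So, if it is started from the mixture of
  Theorem~\ref{thm:main}, then all its iterates satisfy the same guarantee.
\end{remark}

\section{Lower Bounds}

We now ask if any efficient algorithm can use fewer components. Our lower bounds
allow it an arbitrary polynomial factor in the number of candidates.

\begin{definition}
  Let $\eps>0$ and $\theta\ge1$. An \emph{$(\eps,\theta)$-learner} is a
  randomized polynomial-time algorithm that, given $E$ and $K$, with probability
  at least $2/3$ outputs a mixture of at most $K^\theta(m\log n)^d$ IAMs whose
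  loss is at most $(1+\eps)\OPT_K(E)$. Here $d$ is an arbitrary constant.
\end{definition}

By Theorem~\ref{thm:main}, such learners exist for all $\theta>1+1/\eps$. Below,
``with high probability'' means with probability $1-o(1)$ as $N\to\infty$, with
the other parameters fixed.

\subsection{Large Ratios: Planted Dense Subhypergraphs}

Fix an integer $r$ and numbers $0<\alpha<\beta<r-1$ and $0<\gamma<1/2$. In the
\emph{null} hypergraph, each $r$-element subset of $[N]$ is an edge
independently with probability $N^{-\beta}$. In the \emph{planted} one, we first
put each vertex in a set $Z$ independently with probability $N^{\gamma-1}$, and
then we raise the edge probability inside $Z$ to $N^{-\alpha}$.

\begin{hypothesis}\label{hyp:pds}
  If $\alpha>\beta\gamma$, then for every randomized polynomial-time test, its
  probabilities of accepting the null and the planted hypergraph differ by
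  $o(1)$.
\end{hypothesis}

The condition $\alpha>\beta\gamma$ is the log-density
threshold~\cite{bccfv,cdm}. For exactly this model and range of parameters,
Dhawan, Mao, and Wein~\cite[Theorem~2.2]{dmw} prove that no polynomial of degree
$N^{o(1)}$ weakly separates the two distributions.

A single planted subhypergraph has too few edges to affect the likelihood, so a
learner could simply ignore it. To prevent this, we hide it among many others
that we plant ourselves.

\begin{theorem}\label{thm:pds}
  Under Hypothesis~\ref{hyp:pds}, there is no $(\eps,\theta)$-learner with
  $\theta<\min\{2,1+1/\eps\}$.
\end{theorem}
\begin{proof}
  Suppose that there is one. By the bound on $\theta$, we can choose
  $\gamma\in(0,1/2)$ and $\kappa>0$ with $\theta(1-\gamma)<1$ and
  $(1+\eps)\gamma=1-4\kappa$. Then we choose integers $a\ge3$ and $r$, in this
  order, such that
  \[
    \theta\bigl(a(1-\gamma)+2\bigr)+d+1\le a-2,\qquad
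    \kappa r\ge(1+\eps)(a+2),\qquad \kappa^2r/2\ge a+3 .
  \]
  The values $\beta=r-a$ and $\alpha=\gamma(\beta+1)$ meet the conditions of the
  hypothesis. Let $g=N^{\gamma(a-1)}$ and $K=\lceil N^{a+1}/g\rceil$.

  To draw a \emph{cluster}, we draw $Z$ as above and include each of its
  $r$-element subsets independently with probability
  $(N^{-\alpha}-N^{-\beta})/(1-N^{-\beta})$. The planted hypergraph is
  distributed as $\calH_0\cup\calH_1$, where $\calH_0$ is null and $\calH_1$ is
  an independent cluster. A fixed $r$-element set belongs to a cluster with
  probability at most $N^{(\gamma-1)r-\alpha}=gN^{-r}$.

  \medskip\noindent\emph{The test.}
  Given a hypergraph $\calH$, we draw independent clusters
  $\calH_2,\ldots,\calH_K$. We form an election with candidate set $[N]$ whose
  votes are the distinct edges of $\calH\cup\calH_2\cup\cdots\cup\calH_K$, in
  lexicographic order. We run the learner with parameter $K+1$. By the choice of
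  $a$, for large $N$ a successful run returns at most $N^{a-2}$ components. For
  each component $p$, let $U_p=\{c:p_c\ge N^{\kappa-1}\}$. Call a set
  $U\subseteq[N]$ \emph{small} if $|U|\le N^{1-\kappa/2}$, and say that $U$
  \emph{touches} an edge if it contains at least $\kappa r$ of its vertices. We
  accept if some small $U_p$ touches at least $N$ edges of $\calH$.

  \medskip\noindent\emph{Small sets.}
  A fixed small set touches at most $N^{r-\kappa^2r/2}\le N^{r-a-3}$ of all the
  $r$-element sets. So, in expectation, it touches at most $N^{-3}$ edges of a
  null hypergraph, and it touches an edge in at most $2N^{-2}$ of $K$
  independent clusters. If independent events have total probability at most
  $1/N$, then $N$ of them occur with probability at most $N^{-N}$. By a union
  bound over the $2^N$ sets, with high probability:
  \begin{enumerate}
  \item[(i)] each small set touches fewer than $N$ edges of the null hypergraph;
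  \item[(ii)] each small set touches edges of fewer than $N$ clusters.
  \end{enumerate}
  By (i), the test accepts a null hypergraph with probability $o(1)$.

  \medskip\noindent\emph{The planted case.}
  Let $\calH=\calH_0\cup\calH_1$. By Chernoff bounds, with high probability
  $\calH_0$ has $O(N^a)$ edges, and each cluster $\calH_j$ has $\Theta(g)$ edges
  and a set $Z_j$ of size $\Theta(N^\gamma)$. The expected number of edges that
  lie in two clusters is at most $N^r(KgN^{-r})^2=o(1)$. So we may assume that
  $n=\Theta(Kg)=\Theta(N^{a+1})$.

  Consider the uniform mixture of $K+1$ IAMs, where the $j$-th one approves each
  member of $Z_j$ with probability $1/|Z_j|$ and nobody else, and the last one
  approves each candidate with probability $1/N$. An edge of $\calH_j$, $j\ge1$,
  has loss at most $r\ln|Z_j|+1$ under the $j$-th IAM. Each of the $o(n)$ other
  votes has loss at most $r\ln N+1$ under the last one. Thus
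  $\OPT_{K+1}(E)\le(a+1+\gamma r+o(1))\,n\ln N$, and a successful run has loss at
  most $(1-3\kappa)rn\ln N$.

  By Markov's inequality, at least $\kappa n$ votes $x$ have
  $\loss(x,p)\le(1-2\kappa)r\ln N$ for some returned component $p$. Take such
  $x$ and $p$. Each candidate in $U_p\setminus x$ contributes at least
  $N^{\kappa-1}$ to this loss, so $|U_p|\le r+N^{1-\kappa}r\ln N$, and $U_p$ is
  small. Moreover, $U_p$ touches $x$, as otherwise the candidates in
  $x\setminus U_p$ would contribute more than $(1-\kappa)^2r\ln N$.

  Call a cluster \emph{exposed} if some small $U_p$ touches at least $N$ of its
  edges. Among our $\kappa n$ touched votes, $O(N^a)$ come from $\calH_0$. By
  (ii), at most $N^{a-2}\cdot N\cdot N$ come from clusters that are not exposed.
  Hence, $\Omega(N^{a+1})$ votes lie in exposed clusters. It follows that, with
  probability at least $2/3-o(1)$, there are $\Omega(K)$ exposed clusters.

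  The clusters $\calH_1,\ldots,\calH_K$ are independent and identically
  distributed, and the learner's input is a symmetric function of them. So each
  is exposed with the same probability, which must be $\Omega(1)$. If $\calH_1$
  is exposed, then the test accepts. This contradicts Hypothesis~\ref{hyp:pds}.
\end{proof}

\subsection{Small Ratios: Planted Constraints}

Theorem~\ref{thm:pds} leaves open whether a fixed exponent could work for all
$\eps$. To exclude this, we use a different source of hardness.

Fix an even integer $t\ge2$, an integer $r>t$, a prime $q\ge r$, and a noise
rate $\eta\in(0,1)$. Let $\mathcal{R}\subseteq\Fq^r$ be a Reed--Solomon code of
dimension $t$. A \emph{sample} consists of a uniformly random tuple
$(i_1,\ldots,i_r)\in[N]^r$ and a label vector $y\in\Fq^r$. In the \emph{null}
case, $y$ is uniform. In the \emph{planted} case, all the samples share a
uniformly random secret $\chi\in\Fq^{[r]\times[N]}$. For each sample we draw a
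uniform $z\in\mathcal{R}$ and let $y_j=\chi_{j,i_j}+z_j$ for $j\in[r]$; then,
with probability $\eta$, we replace $y$ with a uniform vector.

\begin{hypothesis}\label{hyp:csp}
  For all such $t,r,q,\eta$, no randomized polynomial-time test that is given
  $N^{t/2}$ samples tells the null case from the planted one with high
  probability.
\end{hypothesis}

Any $t$ coordinates of a random codeword are uniform. For constraints with this
property, the conjectured threshold for efficient algorithms is about
$N^{(t+1)/2}$ samples. The evidence includes lower bounds for statistical
algorithms over the Boolean alphabet~\cite{fpv} and for sum-of-squares
refutation~\cite{kmow}. The noise serves to defeat Gaussian elimination.

\begin{theorem}\label{thm:csp}
  Under Hypothesis~\ref{hyp:csp}, there is no $(\eps,\theta)$-learner with
  $\theta<1/(2\eps)$.
\end{theorem}
\begin{proof}
  Suppose that there is one. Choose $\lambda>\eps$ with $\theta\lambda<1/2$, and
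  an even $t$ with $\theta\lambda t+(d+1)(1+\lambda)<t/2-2$. Let $f$ be the
  distribution on $\Fq$ with $f(0)=1-\eta+\eta/q$ and $f(u)=\eta/q$ for $u\ne0$,
  and let $h_f$ be its entropy in nats. By taking $r$ large, then a prime
  $q\ge r$, and then $\eta$ small, we ensure that
  \begin{equation}\label{eq:gap}
    (1+\eps)\Bigl(1+\frac{\lambda t}{r}+\frac{\lambda h_f}{\ln q}\Bigr)<1+\lambda .
  \end{equation}
  Let $s=\lfloor\lambda\log_qN\rfloor$, $K=q^{st}$, and $n=N^{t/2-1}$.

  We form an election with candidate set $[r]\times[N]\times\Fq^s$, so
  $m=O(N^{1+\lambda})$. Each of the $n$ voters draws one tuple
  $(i_1,\ldots,i_r)$, and gets label vectors $y^1,\ldots,y^s$ for it from $s$
  \emph{layers}. Each layer is null or planted, and the layers use independent
  secrets, codewords, and noise. The voter approves the candidates
  $(j,i_j,(y^1_j,\ldots,y^s_j))$ for $j\in[r]$. By the choice of $t$, the
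  learner's bound $K'$ on the number of components satisfies
  $K'm\log(K'm)=o(n)$.

  \medskip\noindent\emph{All layers planted.}
  Let $\chi^1,\ldots,\chi^s$ be the secrets. For each
  $(z^1,\ldots,z^s)\in\mathcal{R}^s$, take the IAM that approves candidate
  $(j,i,u)$ with probability
  \[
    \textstyle\frac1N\prod_{\ell\in[s]}f\bigl(u_\ell-\chi^\ell_{j,i}-z^\ell_j\bigr).
  \]
  These probabilities sum to $r$ and are at most $1/2$, so the candidates
  outside a vote contribute at most $2r$ to its loss. Under the IAM given by the
  voter's own codewords, a vote has expected loss at most $r(\ln N+sh_f+2)$.
  Given the secrets, these losses are independent and bounded by $O(\log N)$. We
  mix the $K$ IAMs uniformly. By Hoeffding's inequality, with high probability
  \[
    \OPT_K(E)\le\Bigl(1+\frac{\lambda t}{r}+\frac{\lambda h_f}{\ln q}+o(1)\Bigr)rn\ln N .
  \]

  \noindent\emph{All layers null.}
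  Now the votes are independent and uniform over a set of size $Y=(Nq^s)^r$.
  Given a $K'$-mixture, round its weights up to multiples of $1/K'$, and round
  all the values $p_c$ and $1-p_c$ up to multiples of $1/m$. We get a measure
  $D'$ that dominates the mixture and has total mass at most
  $2(1+1/m)^m\le2e$. There are only $e^{o(n)}$ such measures, and each satisfies
  $\Ex[\prod_vYD'(x_v)]\le(2e)^n$. By Markov's inequality and a union bound,
  with high probability all of them have $\prod_vYD'(x_v)\le e^{2n}$. Then every
  $K'$-mixture has loss at least
  \[
    n(\ln Y-2)=(1+\lambda-o(1))\,rn\ln N .
  \]

  \noindent\emph{The test.}
  Accept an election if the learner returns a $K'$-mixture with loss below
  $n(\ln Y-2)$. By~\eqref{eq:gap}, this happens with probability at least
  $2/3-o(1)$ if all the layers are planted. It happens with probability $o(1)$
  if all are null.

  Given a batch of $n$ samples, we pick $\ell\in[s]$ uniformly and use the batch
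  as layer $\ell$. For the same tuples, we generate planted layers
  $1,\ldots,\ell-1$ and null layers $\ell+1,\ldots,s$. The differences between
  the acceptance probabilities telescope over $\ell$. So, for large $N$, a
  planted batch is accepted with probability higher by at least $1/(2s)$ than a
  null one.

  Finally, we divide the $N^{t/2}$ given samples into $N$ batches, and shift the
  labels of each batch by a fresh uniform secret. This makes the batches
  independent in both cases. We compare the fraction of accepted batches with
  that for $N$ null batches of our own. As $s=O(\log N)$, Hoeffding's inequality
  shows that this tells the two cases apart with high probability, which
  contradicts Hypothesis~\ref{hyp:csp}.
\end{proof}

\section{Summary}

On every approval election, grouping the voters by their opinions on random
candidates comes within a factor of $1+\eps$ of the loss of the best mixture of
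$K$ IAMs. It uses $K^\theta$ components, up to polylogarithmic factors, for any
fixed $\theta>1+1/\eps$. For $\eps\ge1$, this exponent is optimal in polynomial
time under Hypothesis~\ref{hyp:pds}. For $\eps<1$, under both hypotheses, the
optimal exponent lies between $\max\{2,1/(2\eps)\}$ and $1+1/\eps$, and its
exact value remains open. Our guarantees concern the likelihood of the input
election and their constants are large, so the value of random splits as a
starting point for EM on real-life data still has to be tested.

\end{document}
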